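# ON THE NONELEMENTARY COMPLEXITY OF THE SYMMETRIC HIGHER-ORDER POWER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric higher-order power method is known to converge when the form induced by the tensor is convex. We show that, in exact arithmetic, this convergence can take nonelementary time and that its outcome cannot be predicted in elementary time. First, we give explicit fourth-order cumulant tensors, with sources of positive kurtosis, on which the method reaches the best rank-1 approximation from almost every initial point. From all but an exponentially small fraction of these points, the number of iterations is at least a tower of exponentials whose height is proportional to the dimension. This holds for every fixed nonnegative shift. Second, for convex forms of the fixed order 120, it is TOWER-hard under elementary reductions to decide whether the unshifted method converges to the global optimum or to a strict local one. The hardness holds for the all-ones initial vector and for a uniformly random one. The global optimum itself is computable in exponential time, so finding the limit of the method is unconditionally harder than solving the problem for which it was designed.

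**Key words.** supersymmetric tensors, rank-1 approximation, higher-order power method, convex forms, iteration complexity, nonelementary problems

**AMS subject classifications.** 15A18, 15A69, 65Y20, 68Q17

## 1. Introduction

A supersymmetric tensor $\mathcal T$ of order $N$ and dimension $M$ induces the form $g(\boldsymbol u)=\sum\mathcal T_{i_1,\dots,i_N}u_{i_1}\cdots u_{i_N}$. Its best rank-1 approximation is obtained by maximizing $|g|$ on the unit sphere [8]. The symmetric higher-order power method (S-HOPM) attempts this by repeatedly replacing $\boldsymbol u$ with the normalized gradient of $g$.

Kofidis and Regalia [14] showed that the method increases $g$ monotonically if $g$ is convex. Up to sign, this covers blind source separation with sources whose kurtoses share a sign. They also proposed a spectral initialization intended to fall in the basin of the global optimum. Kolda and Mayo [15] enforced convexity by a shift, and left open how the number of iterations depends on the order and the dimension. Two questions thus remain: how long does the method take, and can one tell whether it will reach the global optimum?

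Convergence of the iterates, and asymptotic rates for a fixed tensor, follow for methods of this kind from the Łojasiewicz inequality [1, 12, 13]. Polynomial lower bounds on the number of power iterations are known for random overcomplete tensors [20]. For other ascent methods, passage near a chain of stationary points produces exponential [9] and doubly exponential [3] delays.

As for computational hardness, the rank-1 problem is NP-hard [11] but is solvable in exponential time [4]. Finding some stationary point of gradient descent is complete for PPAD ∩ PLS [10]. Predicting the outcome of a prescribed run is PSPACE-hard for discrete local search [17] and for online gradient descent [6]. None of these hardness results excludes a polynomial-time algorithm unconditionally.

The aim of this paper is to show that both questions have nonelementary answers under the very hypothesis of [14]. Theorem 3 gives fourth-order cumulant tensors without spurious local maxima on which the S-HOPM needs a tower of iterations from most initial points. Theorem 4, the main result, shows that no other algorithm can shorten such a wait to elementary length. For convex forms of order 120, the limit of the unshifted S-HOPM cannot be found in time bounded by any fixed number of exponentials. Both results concern exact arithmetic and specially constructed tensors.

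The idea of a chain of saddle points comes from Du et al. [9]. Our saddles are degenerate, which makes each delay exponential in the preceding one. While the iteration waits, the logarithms of its small coordinates obey min-plus recurrences, and we use these to do integer arithmetic. Min-plus limits were used for a different algorithmic lower bound in [2]. A theorem of Mazzanti [16] turns a few arithmetic operations on very large integers into a very long computation. Majority voting, as in [19], removes a timing ambiguity.

Section 2 collects definitions, and section 3 states the results. The iteration bound is proved in section 4. Section 5 introduces a family of convex forms, section 6 makes them compute, and section 7 completes the hardness proof. Section 8 concludes.

### 1.1. Notation

Vectors are bold, $\boldsymbol e_i$ is a coordinate vector, and $a_+=\max(a,0)$. The iteration index is $k$. It is often omitted, and a prime on an iterated quantity then denotes its next value. The letters $c,C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

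## 2. Basic definitions

**ALGORITHM 1 (S-HOPM with shift $\alpha\ge0$).**

*Initialization:* a unit vector $\boldsymbol u(0)$.

*Iteration:* $\tilde{\boldsymbol u}=N^{-1}\nabla g(\boldsymbol u(k))+\alpha\boldsymbol u(k)$ and $\boldsymbol u(k+1)=\tilde{\boldsymbol u}/\|\tilde{\boldsymbol u}\|$.

Throughout, $N$ is even. The method of [14] has $\alpha=0$. A shift amounts to adding $\alpha\|\boldsymbol u\|^N$ to $g$.

**DEFINITION 1 (TOWER-hardness [18]).** *A function is elementary if it is computable in time bounded by a fixed number of iterated exponentials of the input length. TOWER is the class of problems decidable in time $\operatorname{tow}(p(\cdot))$ for some elementary function $p$ of the input length. A problem is TOWER-hard if every problem in TOWER reduces to it by an elementary many-one reduction.*

By the time hierarchy theorem, no TOWER-hard problem is decidable in elementary time.

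**DEFINITION 2 (arithmetic program).** *An arithmetic program of length $\ell$ starts with the number $1$ and performs $\ell$ operations. Each forms one of*
$$a+b,\qquad (a-b)_+,\qquad ab,\qquad \lfloor a/(b+1)\rfloor,\qquad 3^a$$
*from numbers $a,b$ obtained earlier. The last number is the result.*

**THEOREM 1 (Mazzanti [16]).** *Every elementary function on the nonnegative integers is a composition of constants, projections, $a+b$, $(a-b)_+$, $ab$, $2^a$, and $\lfloor a/b\rfloor$, the last being $0$ for $b=0$.*

**COROLLARY 1.** *It is TOWER-hard to decide whether an arithmetic program has a positive result.*

*Proof.* Programs can form $\lfloor a/b\rfloor=(1-(1-b)_+)_+\lfloor a/((b-1)_++1)\rfloor$, hence remainders, and hence
$$2^a=3^{a(a+2)}\bmod(3^{a+2}-2).$$
It is TOWER-hard to decide whether the Turing machine with an $r$-bit code $e$ halts within $\operatorname{tow}(r)$ steps. The indicator of "machine $e$ halts within $T$ steps" is elementary in $(e,T)$, so Theorem 1 expresses it by a fixed term. Both $e$ and $\operatorname{tow}(r)$ can be formed in $O(r)$ operations. □

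## 3. Problem statement

The following is known; the monotonicity is from [14].

**THEOREM 2 (convergence).** *If $g$ is convex and $g(\boldsymbol u(0))>0$, then $g(\boldsymbol u(k))$ is nondecreasing and $\boldsymbol u(k)$ converges.*

*Proof.* Absorb the shift into $g$, and let $\vartheta$ be the angle between $\boldsymbol u$ and $\boldsymbol u'$. Convexity gives
$$g(\boldsymbol u')-g(\boldsymbol u)\ge\|\nabla g\|(1-\cos\vartheta)\ge\tfrac12\|\nabla g\|\sin\vartheta\,\|\boldsymbol u'-\boldsymbol u\|.$$
Here $\|\nabla g\|\sin\vartheta$ is the norm of the gradient of $g/\|\boldsymbol u\|^N$, which is analytic near the sphere. Also, $g(\boldsymbol u')=g(\boldsymbol u)$ forces $\boldsymbol u'=\boldsymbol u$. A bounded sequence with these two properties converges [1, Theorem 3.2]. □

Our results concern the speed and the destination of this sequence.

**THEOREM 3 (number of iterations).** *Let $m\ge4$ and $M=416m$. There is a fourth-order tensor $\mathcal T$ of dimension $M$, with $3m\mathcal T$ having integer entries in $[0,6m]$, such that the following hold for every fixed $\alpha\ge0$.*

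(i) *The form $g$ is a positive combination of fourth powers of linear forms. Thus $\mathcal T$ is the cumulant tensor of a mixture of sources with positive kurtoses, and $g$ is convex.*

(ii) *The only local maximizers on the sphere are the global ones, $\pm\boldsymbol u_*$. Algorithm 1 converges to one of them from almost every initial point.*

(iii) *For a uniformly random initial point, with probability at least $1-e^{-0.8m}$,*
$$\langle\boldsymbol u(k),\boldsymbol u_*\rangle^2<1/8\quad\text{for all }k<\operatorname{tow}(m-3),$$
*and $g(\boldsymbol u(k))<0.76\,g(\boldsymbol u_*)$ for all $k<\operatorname{tow}(\lfloor m/2\rfloor-2)$.*

**THEOREM 4 (prediction of the limit).** *From an arithmetic program one can construct, in elementary time, a convex form $g$ of degree $120$ with integer coefficients and two coordinate vectors $\boldsymbol e_+,\boldsymbol e_-$ such that the following hold.*

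(i) *The global maximizers of $g$ on the sphere are $\pm\boldsymbol e_+$. The points $\pm\boldsymbol e_-$ are strict local maximizers with half the maximum value.*

(ii) *There is a set containing $(1,\dots,1)/\sqrt M$ and at least $99\%$ of the sphere from which Algorithm 1 with $\alpha=0$ converges to $\pm\boldsymbol e_+$ if the result of the program is positive, and to $\pm\boldsymbol e_-$ otherwise.*

*Consequently, deciding whether the S-HOPM converges to the global optimum is TOWER-hard for convex forms of this order.*

Both constructions use forms in the squares of the variables. Write $\boldsymbol u=(\boldsymbol w,u_2,u_3,\dots)$ with $\boldsymbol w\in\mathbb R^d$, and put $x_1=\|\boldsymbol w\|^2$ and $x_i=u_i^2$ for $i\ne1$. If $g(\boldsymbol u)=P(\boldsymbol x)$, Algorithm 1 induces on the simplex the iteration
$$x_i'=\frac{x_if_i^2}{F},\qquad F=\sum_jx_jf_j^2,\tag{3.1}$$
where $f_i$ is proportional to $(2/N)\partial_iP+\alpha$. This resembles the Baum–Eagon iteration [5]. The $f_i$ will be positive whenever all $x_i$ are, so the coordinates of $\boldsymbol u$ keep their signs. The block $\boldsymbol w$ serves only to put most of a random initial vector into $x_1$.

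## 4. The number of iterations

Let $b_i=1+i/m$ and $d=M-m+1$, and define
$$P(\boldsymbol x)=\sum_{i=1}^mb_ix_i^2+2\sum_{i=1}^{m-1}b_ix_ix_{i+1}.\tag{4.1}$$
The nonzero tensor entries are the $b_i$ and $b_i/3$. With $x_0=x_{m+1}=0$, we may take
$$f_i=\alpha+b_{i-1}x_{i-1}+b_i(x_i+x_{i+1}).$$

*Proof of Theorem 3.* (i) Let $\boldsymbol z$ have independent entries $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Then
$$\mathbb E(\langle\boldsymbol z,\boldsymbol w\rangle+u_2)^4=3x_1^2+6x_1x_2+x_2^2.$$
Subtract $b_1/3$ times this from $g$. For $2\le i<m$, subtract also $\frac{b_i}6[(u_i+u_{i+1})^4+(u_i-u_{i+1})^4]$. What remains is a positive combination of $u_2^4,\dots,u_m^4$.

(ii) The function $P$ is strictly convex along every direction $\boldsymbol e_i-\boldsymbol e_j$, so its local maximizers on the simplex are vertices. On the edge from $i$ to $i+1$ it equals $b_i+x_{i+1}^2/m$. Hence the only local maximizers of $g$ are $\pm\boldsymbol u_*=\pm\boldsymbol e_m$, with value $2$.

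Suppose all $x_i(0)>0$. By Theorem 2, the $f_i$ and $F$ converge, the latter to a positive limit. Let $i$ be the least index with $\sum_kx_i(k)=\infty$. Then $\lim f_i>0$, since otherwise $x_i$ would decay geometrically. If $i<m$, we have
$$f_{i+1}-f_i\ge x_{i+1}/m-2x_{i-1}.$$
As $x_{i-1}$ is summable, (3.1) gives
$$x_i(k)\le Cx_{i+1}(k)\exp\Big(-c\sum_{l<k}x_{i+1}(l)\Big).$$
The right side is summable, by comparison with $\int_0^\infty e^{-cs}ds$. This contradiction shows that $i=m$, so $x_m\to1$.

(iii) Put $q_j=\sum_{i\ge j}x_i$. The squared length of the projection of a random unit vector on $m$ coordinates exceeds $4m/M=1/104$ with probability at most $e^{m(\ln4-3)/2}<e^{-0.8m}$ [7, Lemma 2.2]. We may therefore assume that all $x_i(0)>0$ and that
$$q_3(0)\le1/104.\tag{4.2}$$
Then $P\ge3/4$ initially, and hence always. Thus $\sqrt F\ge\sum x_if_i\ge\alpha+3/4$.

Let $t_j$ be the first time at which $q_j\ge1/8$, and put $s_j=t_j/(1+\alpha)$. Fix $2\le j<m$. For $k<t_j$ and $i>j$ we have $f_i\le\alpha+1/4$, so $q_{j+1}'\le e^{-1/(1+\alpha)}q_{j+1}$. At time $t_j$, therefore,
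$$q_{j+1}\le e^{-s_j}/104,\qquad x_j\ge12/104.$$
Thus $r=x_j/q_{j+1}$ is at least $12e^{s_j}$ at that time.

At every time and for every $i>j$, we have $f_i\le f_j+2q_{j+1}$ and $f_j\ge(1+\alpha)x_j$. Consequently
$$r'\ge r\Big(1+\frac2{(1+\alpha)r}\Big)^{-2}\ge r-\frac4{1+\alpha}.$$
Since $r\le8$ at time $t_{j+1}$, it follows that $s_{j+1}\ge3e^{s_j}-2\ge2^{s_j}$. Hence $t_j\ge\operatorname{tow}(j-3)$ for $j\ge3$.

Taking $j=m$ gives the first assertion. Before time $t_j$ we have $P\le b_{j-1}+q_j^2<b_{j-1}+1/64$. Taking $j=\lfloor m/2\rfloor+1$ gives the second. □

**COROLLARY 2 (spectral initializations).** *For (4.1), the initializations of [8] and [14] both return $\pm\boldsymbol e_2$, a fixed point that is not a local maximizer. Almost every initial point within distance $0.09$ of it obeys the bounds in Theorem 3(iii).*

*Proof.* The method of [8] takes the dominant left singular vector of the 1-mode unfolding. The rows of that unfolding are orthogonal. Their squared norms are $b_1^2(1+d/3)$ on the block $\boldsymbol w$, $(db_1^2+4b_2^2)/3$ at $u_2$, and less than $7$ elsewhere. The largest is at $u_2$.

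The method of [14] takes the dominant eigenmatrix of the square unfolding, and then the dominant eigenvector of that matrix. On matrices with zero diagonal, the square unfolding has norm at most $4/3$. On diagonal matrices it acts by the primitive nonnegative matrix $(\mathcal T_{iijj})$, whose Perron root is $\lambda\ge d/3$. The Perron vector has a constant value $\xi_1$ on the block $\boldsymbol w$, and
$$\lambda(\xi_2-\xi_1)=-\tfrac23b_1\xi_1+(b_2-\tfrac13b_1)\xi_2+\tfrac13b_2\xi_3>\tfrac23b_1(\xi_2-\xi_1).$$
Thus $\xi_2>\xi_1$. The rows for $u_3,\dots,u_m$ have sums below $\lambda$, so $\xi_2$ is the unique largest entry. Finally, $0.09^2<1/104$, so (4.2) holds within the stated distance. □

## 5. A family of convex forms

### 5.1. Construction

Let $L=60$ and $N=2L$. The index set $I$ consists of a *chain* $1,\dots,n$, two *outputs* $+$ and $-$, and some *auxiliary* indices. For an integer $\Lambda$, put $X_i=\beta_ix_i$, where $\beta_j=\Lambda^j$ on the chain, $\beta_\pm=\Lambda^{n+1}$, and $\beta_i=1$ otherwise.

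**DEFINITION 3 (head).** *A monomial of degree $L$ has head $i$ if $X_i$ occurs in it with exponent $1$ or $2$, and every other variable in it has exponent at least $3$.*

Let $R_0$ be a sum of monomials whose heads are auxiliary indices or outputs. We require that outputs occur only as heads, with exponent $1$, and that each monomial headed by an output contain an auxiliary variable. Define
$$R=\sum_{j<n}\big(LX_j^{L-1}X_{j+1}+X_j^{L-2}X_{j+1}^2\big)+2LX_n^{L-1}(X_++X_-)+R_0,$$
$$P=\Big(\sum_{i\in I}X_i^3\Big)^{L/3}+X_+^L+\Lambda^{-1}R.\tag{5.1}$$
Let $|R|$ be the sum of the coefficients of $R$ as a polynomial in $\boldsymbol X$, and take $\Lambda=2N^2|I||R|$. Multiplication by $\Lambda$ makes the coefficients of $P$ integers and does not affect the iteration.

**LEMMA 1 (convexity and maxima).** *The form $g(\boldsymbol u)=P(\boldsymbol x)$ is convex and satisfies Theorem 4(i).*

*Proof.* Put $X_i=U_i^2$, and let $Q=\|\boldsymbol U\|_\infty^{N-6}\sum U_i^4\xi_i^2$. The second derivative of $(\sum U_i^6)^{L/3}$ in the direction $\boldsymbol\xi$ is at least $Q$.

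Where all $U_i\ne0$, a monomial $\mu=\prod U_i^{a_i}$ of $R$ has second derivative
$$\mu\Big[\Big(\sum a_i\eta_i\Big)^2-\sum a_i\eta_i^2\Big],\qquad\eta_i=\xi_i/U_i.$$
The head has exponent $a\in\{2,4\}$, and $(a\eta+s)^2-a\eta^2\ge-s^2$ for all $\eta,s$. By the Cauchy–Schwarz inequality, the second derivative is therefore at least $-2N^2\mu\sum\eta_j^2$, the sum running over the other variables of $\mu$. These have $a_j\ge6$, so this is at least $-2N^2Q$.

Hence (5.1) is convex in $\boldsymbol U$. It is nondecreasing in $|U_1|$, so the substitution $U_1=\sqrt{\beta_1}\|\boldsymbol w\|$ preserves convexity.

Next let $z=1-x_+-x_-$. On the simplex, the first term of (5.1) is at most $\beta_+^L(1-z/2)$ and the last is at most $\beta_+^Lz/2$. Thus $P\le\beta_+^L(1+x_+^L)$, with equality at both output vertices. At the vertex $-$, we have $\partial_-P>0$, and all other partial derivatives vanish. This vertex is therefore a strict local maximizer. □

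### 5.2. Motion along the chain

In this subsection constants depend only on $P$. Take $f_i=\partial P/\partial x_i$. Since $\sqrt F\ge LP$, we have $F\asymp1$. A monomial in which $i$ is not the head contributes $O(x_i^2)$ to $f_i$. Therefore
$$f_i\asymp x_i^2+\partial_i(\text{the monomials of }R\text{ with head }i).\tag{5.2}$$
Up to bounded factors, then, a monomial acts only on its head.

On the chain, (5.2) reads $f_j\asymp x_j^2+x_{j-1}^{L-1}$, with $x_0=0$. For $\mu_j=\max(x_1,\dots,x_j)$ this gives
$$\mu_j'\asymp\mu_j^5.\tag{5.3}$$
Also, $x_i'\ge cx_i^5$ for every $i\in I$.

Two sharper estimates are needed. For $j<n$ put $\rho=x_{j+1}/x_j$ and $\zeta=1-x_j-x_{j+1}$. We claim that
$$1/\rho'\ge1/\rho-C,\qquad f_{j+1}-f_j\ge x_j^{L-2}x_{j+1}-C\zeta.\tag{5.4}$$
For the first inequality, note that
$$f_{j+1}\le L\beta_jX_j^{L-1}+C(x_j^2x_{j+1}+x_{j+1}^2),\qquad f_j\ge\max(L\beta_jX_j^{L-1},cx_j^2).$$
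Thus $f_{j+1}/f_j\le1+C\rho$ when $\rho\le1$. The case $\rho>1$ is trivial.

For the second inequality it suffices, by Lipschitz continuity, to set all other coordinates to zero. With $s=X_{j+1}/X_j$ and $\omega=(1+s^3)^{L/3-1}$, we then have
$$\frac{f_{j+1}-f_j}{\beta_jX_j^{L-1}}=\Lambda L\omega s^2+2s-L(\omega-1)-\frac{L(L-1)s+(L-2)s^2}{\Lambda}\ge s,$$
because $\omega-1\le L\omega s^2$.

Fix a small constant $\gamma\le1/(4|I|)$ such that (5.3) gives $\mu_j'\le\mu_j^4$ whenever $\mu_j\le\gamma$. Let $\delta$ be much smaller still, and assume from now on that
$$\delta^3\le x_i(0)\le\delta\qquad(i\ne1).\tag{5.5}$$
Put $\tau_0=0$. For $1\le j<n$, let $\tau_j$ be the first time at which $x_{j+1}\ge\gamma$.

**LEMMA 2 (the chain).** *Every auxiliary coordinate is nonincreasing and at most $\delta4^{-k}$. There is a constant $D$, independent of $\delta$, such that for $1\le j<n$:*

(a) *$x_{j+2},\dots,x_n,x_+,x_-\le\delta4^{-k}$ for $k\le\tau_j$;*

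(b) *$\tau_{j-1}+\delta^{-1/2}4^{\tau_{j-1}}\le\tau_j<\infty$;*

(c) *$x_j\ge c$ for $\tau_{j-1}\le k\le\tau_j$;*

(d) *$\mu_j\le\gamma^{4^{k-\tau_j-D}}$ for $k\ge\tau_j+D$.*

*Proof.* We have $\sqrt F\ge L\|\boldsymbol X\|_\infty^L$ and $\|\boldsymbol X\|_\infty\ge1/|I|$. For auxiliary $i$ this yields $f_i/\sqrt F\le Cx_i^2+|I||R|/\Lambda\le1/2$, by induction on $k$. For $k<\tau_j$, (5.2) similarly gives $f_i/\sqrt F\le C\gamma\le1/2$ for the indices in (a). This proves the first assertion and (a).

We prove the rest by induction on $j$. At time $\tau_{j-1}$ we have $1/\rho\ge\gamma4^{\tau_{j-1}}/\delta$, whereas $1/\rho\le1/\gamma$ at time $\tau_j$. The lower bound in (b) follows from (5.4).

For $\tau_{j-1}+D\le k<\tau_j$, all coordinates except $x_j$ are at most $\gamma$, so $x_j\ge1/2$. Together with $x_j(\tau_{j-1})\ge\gamma$ and $x_j'\ge cx_j^5$, this proves (c).

If $\tau_j$ were infinite, $\zeta$ would be summable, and (5.4) would eventually give $\log(\rho'/\rho)\ge c\rho-C\zeta$. Then $\rho$ would be bounded away from zero and would consequently tend to infinity. This contradicts $x_j\ge1/2$.

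At time $\tau_j$ we have $\zeta\le|I|\delta$, by (a), (b), and the induction hypothesis (d). During the next $D$ steps, $\zeta\le C^D|I|\delta$. For small $\delta$, as long as $x_j>\gamma$ in these steps, (5.4) inductively gives $\rho\ge\gamma$ and $f_{j+1}-f_j\ge\gamma^L/2$. Thus $\rho$ grows by a fixed factor at each step, although it is at most $1/\gamma$. For a suitable $D$, we get $\mu_j\le\gamma$ within $D$ steps, and (d) follows. □

## 6. Arithmetic in the exponents

Fix a program of length $\ell$, and put $m=3\ell$. We shall choose $R_0$ and $n\ge m+3$, with $|I|=O(\ell)$. Write $\tau=\tau_m$. By Lemma 2,
$$\tau\ge\operatorname{tow}(3\ell),\qquad 2\tau\le\tau_{m+1}.$$

From here on, constants may also depend on $\delta$, but not on $k$ or on the initial point in (5.5). The coefficients of $P$ have bit length polynomial in $\ell$. Each constant in sections 5–7, including $1/\delta$, arises from them by a bounded number of exponentiations and polynomially many arithmetic operations. All are thus bounded by one elementary function of $\ell$. After padding the program, we may assume that $\log\log\tau$ exceeds them all.

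### 6.1. Rules

Put $v_i=-\log x_i$.

**DEFINITION 4 (rule).** *A rule $\pi$ is a minimum of finitely many sums, each having at most $18$ terms $v_j$ with chain or auxiliary indices. Repeated terms and the empty sum are allowed.*

To *assign* $\pi$ to an index $i$ that does not occur in it, we add to $R_0$, for each sum $v_{j_1}+\dots+v_{j_r}$ of $\pi$, the monomials
$$X_iX_{j_1}^3\cdots X_{j_r}^3\sum_{j=1}^nX_j^{L-1-3r}.$$
These have head $i$. For $k\le2\tau$ the chain carries at least half the mass. By (5.2), an auxiliary index with rule $\pi$ then satisfies
$$v_i'=v_i+\min(4v_i,6\pi)+O(1).\tag{6.1}$$
If $X_i^2\sum_{j=1}^nX_j^{L-2}$ is added as well, then instead
$$v_i'=v_i+\min(2v_i,6\pi)+O(1).\tag{6.2}$$
For the rest of this section, $1\le k\le2\tau$.

**LEMMA 3 (growth).** *Let $j\ge1$. If $v(k)\ge k$ and $v'\ge v+\min(2v,ck^j)-C$, then $v(k)\ge c_1k^{j+1}$ for some $c_1>0$.*

*Proof.* For large $k$, each increment on $[k/2,k)$ is at least $\min(v,c_2k^j)$. After $O(\log k)$ doublings, each of the remaining steps adds at least $c_2k^j$. Bounded $k$ is covered by $v\ge k$. □

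### 6.2. Reference sequences

Let $E=\min(v_1,\dots,v_m)$. By (5.3) and Lemma 2,
$$E'=5E+O(1),\qquad E=O(1)\ \ (k\le\tau+D),\qquad E\asymp5^{k-\tau}\ \ (k\ge\tau+D).\tag{6.3}$$

Let $h$ be a sufficiently large fixed multiple of $\ell$, and put $H=10h+11$. Introduce auxiliary indices whose $v$-values are denoted by $Z_1,\dots,Z_J$, where $J>H$ is fixed in section 7. Assign the rule $0$ to $Z_1$ and the rule $Z_j$ to $Z_{j+1}$. By (6.1) and Lemma 3,
$$Z_j\asymp k^j,\qquad Z_j'-Z_j=O(k^{j-1}).$$

Let $t_0$ and $t_1$ be the first times after $\tau$ at which $E\ge Z_H/2$ and $E\ge Z_{H+1}$, respectively. Then
$$t_0=\tau+H\log_5\tau+O(1),\qquad t_1-t_0=\log_5\tau+O(1).$$
The program will be executed in the *window* $[t_0,t_1]$.

Introduce also $G_1,\dots,G_h$ of type (6.2), where $G_i$ has the rule $E+Z_{10i}$. Put
$$\kappa=\log_53,\qquad\theta_i=\kappa H+(1-\kappa)(10i+1).$$
Thus $\theta_1\ge11$, $\theta_{i+1}>\theta_i+3$, and $\theta_{h+1}=H$.

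**LEMMA 4 (exponential sequences).** *We have $G_i(t_0)\asymp\tau^{\theta_i}$, and $G_i(k)=3^{k-t_0}G_i(t_0)+O(\tau)$ in the window. For $k\le t_1$, both $E$ and $G_i$ are $O(k^{H+1})$.*

*Proof.* Let $k_i$ be the first time at which $E\ge\tau^{10i+1}$. Up to that time $G_i\asymp k^{10i+1}$, by Lemma 3 and summation of (6.2).

Afterwards $E$ grows at rate $5$ and $G_i$ at rate at most $3$. After $O(1)$ steps, the minimum in (6.2) is therefore $2G_i$, and $G_i'=3G_i+O(1)$ from then on. The assertions follow from $t_0-k_i=(H-10i-1)\log_5\tau+O(1)$ and $3^{t_1-t_0}=O(\tau^\kappa)$. □

### 6.3. Accumulators

A *signal* is an expression formed with $+,-,\min,\max$. Its leaves are $0$, $E$, the $G_i$, the $Z_j$ with $j\le H+1$, and previously constructed *accumulators*. An accumulator is a difference $v_i-v_j$ supplied by Lemma 5 below. The *weight* of a signal is its number of nonzero leaves, counted with repetition.

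A signal of weight $w\le18$ is a difference of two rules whose sums have at most $w$ terms. This follows by induction from $\max(a,b)=-\min(-a,-b)$ and
$$\min(\pi_1-\pi_2,\ \pi_3-\pi_4)=\min(\pi_1+\pi_4,\ \pi_3+\pi_2)-(\pi_2+\pi_4).$$

**LEMMA 5 (summation).** *For a signal $\phi$ of weight at most $17$, two new auxiliary indices provide an accumulator equal to $6\sum_{l<k}\phi(l)+O(k)$ for $k\le t_1$. For the $p$th accumulator constructed, both $v$-values are $\asymp k^{H+p+1}$ in this range.*

*Proof.* Write $\phi=\pi_1-\pi_2$, and assign the rules $\pi_1+Z_{H+p}$ and $\pi_2+Z_{H+p}$. By induction on $p$, both rules are $\asymp k^{H+p}$. Lemma 3 and (6.1) give the stated size of the $v$-values. Once $k$ exceeds a constant, the minimum in (6.1) is thus attained by the rule. Subtract the two recurrences and sum. □

### 6.4. Switches

**DEFINITION 5 (switch).** *A signal $\sigma$ of weight at most $4$ is a switch with time $s\in[t_0,t_1]$ and tier $i$ if $\sigma\le0$ for $C\le k<s$ and $\sigma\ge c\tau^{\theta_i}$ for $s\le k\le t_1$.*

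We cannot control by how much $E$ overshoots a given threshold. Three thresholds are therefore used.

**LEMMA 6 (starting).** *At least two of the signals $E-rZ_H$, $r=1,2,3$, are switches of tier $h+1$ with time at most $t_0+2$.*

*Proof.* All three are negative for $C\le k<t_0$. In the window, $E/Z_H$ is multiplied by more than $4$ at each step. The $r$th signal is a switch as claimed unless this ratio takes a value in $(r,r+0.1)$. The ratio visits $(1,3.1)$ at most once. □

Let $[\sigma;\phi]$ be the accumulator of $\max(0,\min(\sigma,\phi))$. If $\sigma$ is a switch with time $s$ and tier $i$, and $|\phi|\le\tau^{\theta_i-1}$ in the window, then
$$[\sigma;\phi](k)=6\sum_{s\le l<k}\phi(l)_++O(k)\qquad(k\le t_1).\tag{6.4}$$

An integer $a\ge0$ is represented by an *interval* $\mathbf a$, that is, by two switches $\sigma_1,\sigma_2$ with times $s$ and $s+a$. Put $\{\mathbf a;\phi\}=[\sigma_1;\phi]-[\sigma_2;\phi]$, a signal of weight $2$. When (6.4) applies to both switches,
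$$\{\mathbf a;\phi\}(k)=6\sum_{s\le l<\min(k,s+a)}\phi(l)_++O(k).\tag{6.5}$$

**LEMMA 7 (execution).** *From any signal $\sigma_0$ of weight at most $4$, one can construct with $O(\ell)$ accumulators a signal $o$ of weight $2$ with the following property. Suppose $\sigma_0$ is a switch of tier $h+1$ with time at most $t_0+2$. If the result of the program is zero, then $o=O(k)$ for $k\le t_1$. Otherwise $o\ge-Ck$ for $k\le t_1$, and $o(t_1-2)\ge c\tau^{11}$.*

*Proof.* Each new switch is built from one sequence $G=G_i$, with $i\ge2$ lower than all tiers used before. It will have tier $i$. The signals summed in building it come from $G$ by at most three nested summations over the window, so they are $O(\tau^{\theta_i+1})$. Hence (6.4) always applies. Write $\approx$ for equality up to $O(\tau\log^4\tau)$. Such errors are negligible against $Z_2$, which in turn is negligible against $G$.

*Successor.* If $\sigma$ has time $s$, then $[\sigma;G]-Z_2$ is a switch with time $s+1$. We can thus append an interval of length $1$ at any existing time. Reserve the first such interval, $\mathbf 1_0$, which begins at $\sigma_0$. After it, $u=\{\mathbf 1_0;G\}$ satisfies $u\approx\bar u$ for a number $\bar u\asymp\tau^{\theta_i}$ that does not depend on $k$. All operands will lie after $\mathbf 1_0$.

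*Quotient.* Let $\sigma$ be the switch with the latest time $s$. Let $A$ and $B$ be signals of the form (6.5). Suppose that, on $[s,t_1]$,
$$A\approx6p\lambda,\qquad B\approx q\lambda,$$
for integers $p\ge0$ and $q\ge1$ and a number $\lambda\ge c\tau^{\theta_i}$. Consider the signal
$$[\sigma;B]-A-Z_2,$$
of weight $4$. For $C\le k\le s$ it is at most $O(k)-Z_2\le0$. For $k\ge s$ it is $\approx6\lambda(q(k-s)-p)-Z_2$. It is therefore a switch with time $s+1+\lfloor p/q\rfloor$. With the successor of $\sigma$, it represents $\lfloor p/q\rfloor$.

*The four arithmetic operations.* Let $\mathbf b$ begin no earlier than the ends of $\mathbf a_1$ and $\mathbf a_2$, and let $\mathbf q$ represent $q\ge1$. Take
$$A=\big\{\mathbf b;\ \{\mathbf a_1;u\}\pm\{\mathbf a_2;u\}\big\},\qquad B=\{\mathbf q;u\},\qquad\lambda=6\bar u.$$
The quotient step represents $\lfloor(a_1\pm a_2)_+b/q\rfloor$. The term with $\mathbf a_2$ may be omitted. With newly appended unit intervals, this gives sums, truncated differences, quotients, and copies. For a product, first copy one factor so that it lies after the other.

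*Powers.* Let $\mathbf a$ begin at time $s_a$. Append a unit interval $\mathbf 1_a$ at that time, and then a unit interval $\mathbf 1$ at the latest time. Take
$$A=\big\{\mathbf 1;\{\mathbf a;G\}\big\},\qquad B=\{\mathbf 1_a;G\},\qquad\lambda=6G(s_a).$$
By Lemma 4, the quotient step represents $(3^a-1)/2$. Two additions then give $3^a$.

Each operation uses boundedly many switches, so $h=O(\ell)$ tiers suffice. All numbers in the program are at most $\operatorname{tow}(2\ell)$. The time consumed is thus $O(\ell\operatorname{tow}(2\ell))$, which is less than $t_1-t_0-4$ because $\tau\ge\operatorname{tow}(3\ell)$. Finally, put $o=\{\mathbf r;G_1\}$, where $\mathbf r$ represents the result. □

## 7. On the prediction of the limit

So far the result of the program is stored in extremely small coordinates. We now make it decide the limit.

*Proof of Theorem 4.* Apply Lemma 7 separately to the three signals of Lemma 6, obtaining $o_1,o_2,o_3$. Let $\nu$ be the total number of accumulators, and set $J=H+\nu+1$ and $n=m+3+J$. Define
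$$o=\max\big(\min(o_1,o_2),\min(\max(o_1,o_2),o_3)\big),$$
$$\Gamma=\max(0,Z_{H+1}-E),\qquad\psi=\max\big(-\Gamma,\min(\Gamma,o-Z_3)\big).$$
The median $o$ lies between two of the $o_r$ that satisfy the conclusion of Lemma 7, so it satisfies that conclusion too.

The signal $\psi$ has weight $15$. Write $\psi=\pi_--\pi_+$, and assign the rules $\pi_\pm+E+Z_J$ to the outputs. This completes $R_0$ within the requirements of section 5. Lemma 1 gives convexity and assertion (i).

*Step 1: the outputs separate.* For $k\le2\tau$, (5.2) gives
$$v_\pm'=v_\pm+\min\big(4v_\pm,\ 2(L-1)v_n,\ 6(\pi_\pm+E+Z_J)\big)+O(1).\tag{7.1}$$
In this range $v_{m+3},\dots,v_n,v_\pm\ge k$, by Lemma 2(a). Repeated use of Lemma 3 along the chain yields $v_n\ge ck^{J+1}$, and then $v_\pm\ge ck^{J+1}$.

For $k\le t_1$, the third entry of the minimum in (7.1) is $O(k^J)$. It is therefore the smallest once $k\ge C$, and
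$$v_-(t_1)-v_+(t_1)=6\sum_{k<t_1}\psi(k)+O(\tau).$$
If the result is zero, then $\psi\le-ck^3$ for $C\le k\le\tau$, and $\psi\le0$ from there to $t_1$. The difference is at most $-c\tau^4$. If the result is positive, then $\psi\ge-Ck^3$ throughout. Moreover $\psi(t_1-2)\ge c\tau^{11}$, since $\Gamma(t_1-2)\ge c\tau^{H+1}$. The difference is then at least $c\tau^{11}$.

Let $a$ be the output named in assertion (ii), and let $b$ be the other. In both cases $v_b-v_a\ge c\tau^4$ at time $t_1$. For $t_1\le k\le2\tau$ we have $\Gamma=0$, so $\pi_+=\pi_-$. While $v_b\ge v_a$, (7.1) shows that their difference loses at most $O(1)$ per step. Therefore
$$x_b/x_a\le e^{-\tau^3}\tag{7.2}$$
at time $2\tau$.

*Step 2: the separation persists.* Along the chain, $v_{j+1}'\le v_{j+1}+2(L-1)v_j+O(1)$. With Lemma 2(c), induction on $j$ gives $v_j=O(\tau^{j-1})$ for $k\le\min(\tau_j,2\tau)$, where $\tau_n=\infty$. Thus $v_a(2\tau)=O(\tau^n)$ by (7.1), whereas $E(2\tau)\ge c5^\tau$. In particular, $E-v_a\ge\tau$ at time $2\tau$.

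At all times, $E'\ge5E-C$ and $v_a'\le5v_a+C$. Hence $E-v_a\ge\tau$ for all $k\ge2\tau$.

Let $f_0=2L\beta_nX_n^{L-1}$ be the term common to $f_+$ and $f_-$. Each monomial of $R_0$ headed by an output contains one of $X_1^3,\dots,X_m^3$. So, at all times,
$$f_a\ge f_0+cx_a^2,\qquad f_b\le f_0+C(x_b^2+e^{-3E}).\tag{7.3}$$
By induction, $f_b\le f_a$ and (7.2) hold for all $k\ge2\tau$.

*Step 3: the larger output is the limit.* By Lemma 2, every coordinate except $x_n,x_a,x_b$ tends to zero. Consider the face spanned by these three, with $X_b\le X_a$. Put $s=X_a/X_n$ and $\omega=(\sum X_i^3/X_n^3)^{L/3-1}$. Again $\omega-1\le L\omega s^2$, and so
$$\frac{f_n}{\beta_nX_n^{L-1}}\le L\omega+4s\le L+2+(L^2+2)\omega s^2,\qquad\frac{f_a}{\beta_nX_n^{L-1}}\ge2L+\Lambda L\omega s^2.$$
Hence $f_a\ge\frac32f_n$ and $f_a\ge c$ on this part of the face. By continuity, the iterates eventually satisfy $f_a\ge\frac43f_n$, so $x_n\to0$. Then $f_0\to0$, and (7.2) and (7.3) eventually give $f_b\le f_a/2$. Thus $x_a\to1$, and $\boldsymbol u(k)$ converges to $\boldsymbol e_a$ or $-\boldsymbol e_a$.

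*Step 4: the initial points.* Choose the size of the block $\boldsymbol w$ so that $M=\lceil\delta^{-2}\rceil$. The normalized all-ones vector satisfies (5.5). For a uniformly random unit vector and $i\ne1$, Markov's inequality gives $\Pr(x_i>\delta)\le\delta$. The density of $u_i$ is at most $\sqrt M/2$, so $\Pr(x_i<\delta^3)\le2\sqrt\delta$. Hence (5.5) fails with probability at most $3|I|\sqrt\delta$, which is below $0.01$ for small $\delta$.

The construction of $P$ uses only the text of the program, and $1/\delta$ can be taken to be a fixed elementary function of $\ell$. The form can therefore be written down in elementary time. Corollary 1 gives the hardness assertion. □

## 8. Conclusions

Convexity guarantees that the S-HOPM converges, but it gives no elementary bound on the number of iterations. This is already so for fourth-order cumulant tensors whose local optima are all global. For convex forms of order 120, the limit of the unshifted method cannot be found in elementary time by any algorithm. In particular, no elementary-time test can always decide whether an initial estimate lies in the basin of the global optimum.

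These are worst-case statements. They rely on degenerate saddle points and on coordinates far below floating-point range. They are compatible with the early occurrence of small steps, since a step-size stopping rule would halt near one of the saddles.

The order 120 has not been optimized, and Theorem 4 is not asserted for cumulant tensors or for positive shifts. Whether prediction is TOWER-hard at order four remains open. So does the question of a general upper bound on the number of iterations to match Theorem 3.
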